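# Robustness to Massive Label Noise Requires Statistical Queries or Room to Memorize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent deep neural networks tolerate symmetric label noise up to the information-theoretic threshold $\frac{K-1}{K}$, provided that the network may grow without bound. We ask how large it has to be. Let $\gamma$ be the normalized distance from the noise probability to the threshold, and call the number of bits in the training state times the number of epochs the *budget*. For a known feature distribution and any $\delta\in(0,2)$, we prove that a problem is learnable at all noise levels, from polynomially many examples and with a budget growing like $\gamma^{-2+\delta}$, if and only if it is learnable from polynomially many statistical queries. The exponent 2 is sharp, because a budget of order $\gamma^{-2}$ can hold a sufficient training set. The theorem uses no complexity assumption, and it covers every architecture, loss and mitigation strategy that reads the data in a fixed order. For noisy parities on $d$ bits and $n\le 2^{cd^{1/3}}$ examples, it gives a budget of at least $cd^2/(\gamma^2\log^4 n)$ for any number of epochs, which is optimal up to the logarithmic factor.

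## 1 Introduction

Let $(X,Y)$ be a random pair, where the feature vector $X\in\mathbb R^d$ has law $\mu$ and the label $Y$ lies in $[K]=\{1,\dots,K\}$. Write $p_y(x)=\mathbb P[Y=y\mid X=x]$ for the posterior, $L_p(g)=\mathbb P[g(X)\ne Y]$ for the error of a classifier $g$, and $L_p^*$ for the Bayes error. A *learning problem* is a family $\mathcal P$ of posteriors together with a common marginal $\mu$.

The learner receives $n$ independent copies of $(X,Z)$. The noisy label $Z$ equals $Y$ with probability $1-\alpha$ and is otherwise uniform on the other labels. Thus
$$
\mathbb P[Z=y\mid X=x]=\frac{1-\gamma}{K}+\gamma\,p_y(x),\qquad \gamma=1-\frac{K\alpha}{K-1}. \tag{1}
$$
When $\gamma>0$, this map preserves the ranking of the classes. Building on Lugosi [2], Priebe, Huang, Villar, Mu and Chen [1] deduce that every $L_1$-consistent deep neural network (DNN) reaches the Bayes error for all $\alpha<\frac{K-1}{K}$, with no mitigation. Consistency allows the network to grow with the sample, so it does not say how much noise a given network can tolerate.

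There are two classical ways to learn as $\gamma\to0$.

* **Average.** A *statistical query* (SQ) algorithm uses only expectations of bounded functions of $(X,Y)$ [3]. Each can be estimated from noisy labels with a counter whose length grows like $\log(1/\gamma)$. This is cheap, but it works only for some problems.
* **Memorize.** For a finite class of target classifiers, one can store a number of examples proportional to $\gamma^{-2}$ and minimize the training error [4]. This always works, but the storage grows like $\gamma^{-2}$.

Can a network that is too small to memorize tolerate massive noise on a problem that averaging cannot solve? We prove that it cannot, unless it makes up for its size with a proportional number of epochs.

**Related work.** Kearns [3] asked whether efficient noise-tolerant learning is stronger than SQ learning. Blum, Kalai and Wasserman [5] separated the two at each constant noise level, but their cost is superpolynomial in $1/\gamma$. Feldman [6] obtained a separation with polynomial dependence on $1/\gamma$ when $\mu$ is unknown, and left open the case of known $\mu$. The question is relevant to DNNs because gradient descent is not automatically an SQ algorithm [7], [8]. With enough numerical precision it can simulate any sample-based learner [7].

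Memory lower bounds for learning go back to [9]–[11]. They were extended to general problems in [12] and related to SQ dimension in [13]. The closest work is that of Garg, Kothari, Liu and Raz [14]. They show that one pass over noisy parities needs $\Omega(d^2/\gamma)$ bits of memory or exponentially many examples, and they conjecture that $d^2/\gamma^2$ is the true order. Their theorem applies to a broad class of problems, so it already exhibits our phenomenon for one pass and memory below $1/\gamma$. Bounds of order $d^2$ for parities hold for any constant number of passes [16], following the two-pass result in [15]. Bounds for many passes are known for other problems [17], [18], where the memory bound deteriorates polynomially with the sample size.

**Our contribution.** We show that a single successful learner near the threshold, with budget polynomially below $\gamma^{-2}$, yields an SQ learner (Theorem 1). In terms of query complexity, this answers Kearns's question for known $\mu$ throughout that range of budgets (Corollary 1). It also places the breakdown point of a polynomial-size network strictly below the threshold on every SQ-hard problem (Corollary 2). For parities we obtain the order conjectured in [14], up to a polylogarithmic factor and for a subexponential range of sample sizes, with no restriction on the number of epochs (Theorem 2).

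## 2 Main Results

We first reduce the main theorem to a statement about nearly orthogonal alternatives. We then prove that statement by recursively halving the training set. Logarithms are to base 2, and $n\ge2$.

**Definition 1 (Training procedure).** A procedure has a random seed of unlimited length and a *state* of $M\ge1$ bits, initialized from the seed. Each example also has a private *note* of unlimited length, initially empty.

In each of $R$ epochs the procedure visits examples $1,\dots,n$ in that order. At example $i$ in epoch $j$, it replaces the state and the $i$th note by an arbitrary measurable function of the seed, $i$, $j$, the state, the $i$th example and the $i$th note. The output classifier is a function of the seed and the final state. The *budget* is $S=RM$.

The procedure *$\varepsilon$-learns* $\mathcal P$ at noise level $\alpha$ if, for every $p\in\mathcal P$, its output $g$ satisfies $L_p(g)\le L_p^*+\varepsilon$ with probability at least $1/2$. It may depend on $\mathcal P$, $\mu$, $\alpha$ and $\varepsilon$.

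**Definition 2 (SQ complexity).** $\mathrm{SQ}(\mathcal P,\varepsilon)$ is the least $Q$ for which a deterministic algorithm does the following for every $p\in\mathcal P$. It adaptively chooses at most $Q$ functions $f:\mathbb R^d\times[K]\to[-1,1]$, receives for each an arbitrary number within $1/Q$ of $\mathbb Ef(X,Y)$, and outputs $g$ with $L_p(g)\le L_p^*+\varepsilon$.

Neither definition restricts running time.

**Theorem 1.** *Let $0<\varepsilon<1$ and $0<\beta:=2K\gamma\le1/2$. Suppose that a procedure with $n$ examples and budget $S$ $\varepsilon$-learns $\mathcal P$ at the corresponding noise level.*

*(a) For an absolute constant $C$,*
$$
\log \mathrm{SQ}(\mathcal P,2\varepsilon)\le C\Big(\log^3 n+\beta\sqrt S\,\log^2 n+\log\frac1{\gamma\varepsilon}\Big).
$$

*(b) If $\beta^2S\le n^{-\delta}$ for some $\delta>0$, then $\mathrm{SQ}(\mathcal P,2\varepsilon)\le (n/(\gamma\varepsilon))^{C_\delta}$, where $C_\delta$ depends only on $\delta$.*

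The proof rests on the next proposition. There, $\mathbb E_s$ is the average over $s\in[N]$.

**Proposition 1.** *Fix $\beta_0<1$ and let $0<\beta\le\beta_0$. Let $P_0$ be a law for one example. Let $P_s=(1+\phi_s)P_0$, $s\in[N]$, be probability laws with $|\phi_s|\le\beta$. Assume that*
$$
\mathbb E_{w\sim P_0}\big(\mathbb E_s\,G(s)\phi_s(w)\big)^2\le\lambda\qquad\text{for every }G:[N]\to[-1,1]. \tag{2}
$$
*Consider a procedure with $n$ examples and budget $S$, and put $h=\lceil\log n\rceil$. Suppose that either*

*(a) $\log(1/\lambda)\ge C(h^3+\beta\sqrt S\,h^2)$ for a sufficiently large $C=C(\beta_0)$, or*

*(b) $\beta^2S\le n^{-\delta}$ and $\log(1/\lambda)\ge Ch$ for a sufficiently large $C=C(\beta_0,\delta)$.*

*Then any events $E_1,\dots,E_N$ determined by the seed and the final state satisfy*
$$
\mathbb E_sP_s^n(E_s)\le\frac1{10}+\lambda^{-1/8}\big(\mathbb E_sP_0^n(E_s)\big)^{1/2}. \tag{3}
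$$

*Proof of Theorem 1.* We combine Proposition 1 with the packing and update argument used to characterize SQ learning [19]–[21]. Let $\lambda\le(\gamma\varepsilon/100)^4$ be the largest number that satisfies the relevant condition, (a) or (b), of Proposition 1 with $\beta_0=1/2$. Write
$$
\langle f,p\rangle=\int\sum_y f(x,y)\,p_y(x)\,\mu(dx).
$$

Let $\psi$ be any posterior, not necessarily in $\mathcal P$, and let $g_\psi(x)=\arg\max_y\psi_y(x)$. Let $P_0$ be the law of a noisy example generated from $\psi$. By (1), the noisy law generated from $p$ is $(1+\phi_p)P_0$, where
$$
\phi_p(x,y)=\frac{\gamma\,(p_y(x)-\psi_y(x))}{(1-\gamma)/K+\gamma\psi_y(x)},\qquad |\phi_p|\le\beta,\qquad \mathbb E_{P_0}[f\phi_p]=\gamma\langle f,p-\psi\rangle. \tag{4}
$$
Call $p\in\mathcal P$ *bad for $\psi$* if $L_p(g_\psi)>L_p^*+2\varepsilon$.

*Step 1: no finite list of bad posteriors satisfies (2).* Suppose that $p^1,\dots,p^N$ do. Fix a classifier $g$. Let $G(s)$ indicate that $g$ has excess error at most $\varepsilon$ under $p^s$, and put
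$$
f(x,y)=\mathbf 1\{y=g(x)\}-\mathbf 1\{y=g_\psi(x)\}.
$$
Then $\langle f,\psi\rangle\le0$, while $\langle f,p^s\rangle\ge\varepsilon$ whenever $G(s)=1$. By (4), (2) and Cauchy–Schwarz,
$$
\gamma\varepsilon\,\mathbb E_sG(s)\le\mathbb E_{P_0}\big[f\cdot\mathbb E_sG(s)\phi_{p^s}\big]\le\sqrt\lambda .
$$
Let $E_s$ be the event that the output has excess error at most $\varepsilon$ under $p^s$. The last display holds for every $g$, so $\mathbb E_sP_0^n(E_s)\le\sqrt\lambda/(\gamma\varepsilon)$. Now (3) gives
$$
\tfrac12\le\tfrac1{10}+\lambda^{1/8}(\gamma\varepsilon)^{-1/2}\le\tfrac15,
$$
a contradiction.

*Step 2: few queries detect every bad posterior.* Step 1 with $N=1$ shows that $\mathbb E_{P_0}\phi_p^2>\lambda$ for each bad $p$. A list of $N$ bad posteriors with pairwise $|\mathbb E_{P_0}\phi_p\phi_{p'}|\le\lambda/2$ makes the left side of (2) at most $1/N+\lambda/2$. Hence such a list has $N<2/\lambda$.

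Take a maximal such list, and let $\mathcal F_\psi$ be its set of functions $\phi_{p'}$. By maximality and (4), every bad $p$ satisfies
$$
|\langle f,p-\psi\rangle|>\lambda/2\qquad\text{for some }f\in\mathcal F_\psi. \tag{5}
$$

*Step 3: the SQ algorithm.* Put $\tau=\lambda/8$ and start from the uniform posterior $\psi$. Query every $f\in\mathcal F_\psi$ with tolerance $\tau$. If all answers are within $3\tau$ of $\langle f,\psi\rangle$, output $g_\psi$. In that case (5) fails for the true posterior $p$, so $g_\psi$ has excess error at most $2\varepsilon$.

Otherwise we know an $f$ and a sign $\sigma$ with $\sigma\langle f,p-\psi\rangle>2\tau$. Replace $\psi$ by the pointwise Euclidean projection of $\psi+(2\tau\sigma/K)f$ onto the simplex, and repeat. The potential $\int\|p(x)-\psi(x)\|_2^2\,\mu(dx)$ starts at no more than 2. Each update lowers it by at least $8\tau^2/K-4\tau^2/K$. There are therefore at most $32K/\lambda^2$ updates, and
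$$
\mathrm{SQ}(\mathcal P,2\varepsilon)\le66K/\lambda^3 .
$$
Since $K\le1/\gamma$, both parts follow from the choice of $\lambda$. ∎

**Remark 1.** For a DNN, the state consists of the weights, the optimizer variables and any minibatch buffer, at their actual precision. Definition 1 includes full-batch gradient descent and SGD after one initial shuffle. It allows loss correction, sample selection and early stopping. Per-example records, such as the running targets of [25], fit in the notes and cost nothing. Unlike the SQ simulation in [7], Theorem 1 needs no coarse rounding of the gradients.

**Remark 2.** The SQ algorithm must be allowed to depend on $\mu$. The class of lines in a finite plane has exponential SQ complexity when $\mu$ is unknown [6]. Yet it is learnable with a small budget: store a few feature vectors, and use counters to compare the empty set, the stored points and the lines through them.

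We now prove Proposition 1. We approximate the likelihood ratio of each block of examples by its low-degree part. Noise damps high degrees, as in the pseudorandomness results of [22], [23], and low degrees are controlled by SQ hardness, as in [24]. The difficulty with many epochs is that blocks influence one another, so rare approximation errors may multiply. We avoid estimating those products. Likelihood ratios are nonnegative and have mean one, so a one-sided approximation is enough.

The right side of (3) is concave in $\mathbb E_sP_0^n(E_s)$, so we may fix the seed. Adding ignored examples, we may take $n=2^h$. From now on $s$ is uniform on $[N]$, and $w_1,\dots,w_n$ are drawn independently from $P_0$, independently of $s$. Norms refer to this joint law. Conditional expectations hold $s$ fixed.

For a dyadic block $I\subseteq[n]$, let $\pi_I$ list the states on entering and leaving $I$ in all epochs. It takes at most $2^{2S}$ values.

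Given a value $\pi$, let $\mathcal A_I(\pi)$ be the set of $w_I$ that produce the listed leaving states when fed the listed entering states. This is well defined, because the notes in $I$ are determined by $w_I$ and the entering states. By induction over time, $\{\pi_I=\pi\}$ is the product of $\mathcal A_I(\pi)$ with a set of values of the examples outside $I$.

Similarly, let $J,J'$ be the halves of $I$. An event $\{\pi_J=\pi,\ \pi_{J'}=\pi'\}$ of positive probability is the product of $\mathcal A_J(\pi)$, $\mathcal A_{J'}(\pi')$ and an outside set. Also, $(\pi_J,\pi_{J'})$ determines $\pi_I$. Consequently, for bounded functions $F$ of $w_J$ and $F'$ of $w_{J'}$,
$$
\mathbb E[FF'\mid\pi_I]=\mathbb E\big[\,\mathbb E[F\mid\pi_J]\;\mathbb E[F'\mid\pi_{J'}]\;\big|\;\pi_I\big]. \tag{6}
$$

Write $\phi_A=\prod_{i\in A}\phi_s(w_i)$. For a cutoff $k\ge1$, define
$$
a_I^{(D)}=\mathbb E\Big[\sum_{A\subseteq I,\,|A|=D}\phi_A\ \Big|\ \pi_I\Big],\qquad a_I=\sum_{D\ge0}a_I^{(D)},\qquad b_I=\sum_{D=0}^ka_I^{(D)}.
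$$
Then $a_I^{(0)}=1$ and $a_I=\mathbb E\big[\prod_{i\in I}(1+\phi_s(w_i))\mid\pi_I\big]\ge0$.

The first lemma says that at low degrees a block behaves as if only about $S/\log(1/\lambda)$ of its examples had been stored. Its proof is in Appendix A.

**Lemma 1.** *Let $m\ge4$ be even, and suppose that (2) holds with $\lambda=2^{-\ell}\le n^{-40mk}$. Let $1\le t\le n$ and $u=t\beta<1$. Put*
$$
r=\Big\lceil\frac{16S}{\ell}\Big\rceil,\qquad B=3\exp\Big(\frac{(r+1)\min\{u,\,8mu^2\}}{1-u}\Big).
$$
*Then every dyadic block $I$ satisfies $\sum_{D=0}^kt^D\|a_I^{(D)}\|_m\le B$.*

**Lemma 2.** *Under the same assumptions, with $\Lambda=1+Bt^{k/m-1}$,*
$$
\mathbb E|a_{[n]}-b_{[n]}|\le2B^2(4\Lambda)^h\,t^{-k/2}. \tag{7}
$$

*Proof.* Put $e_I=\mathbb E|a_I-b_I|$. It vanishes when $|I|=1$. Otherwise let $J,J'$ be the halves of $I$, and set
$$
c=\sum_{D+D'\le k}a_J^{(D)}a_{J'}^{(D')}.
$$
By (6), $a_I=\mathbb E[a_Ja_{J'}\mid\pi_I]$ and $b_I=\mathbb E[c\mid\pi_I]$. Each $\phi_s$ has mean zero, so both $a_Ja_{J'}$ and $c$ have mean one. Hence
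$$
e_I\le\mathbb E|c-a_Ja_{J'}|=2\,\mathbb E(c-a_Ja_{J'})_+ . \tag{8}
$$
Every term of $b_Jb_{J'}-c$ has $D+D'>k$. Cauchy–Schwarz and Lemma 1 therefore give $\mathbb E|b_Jb_{J'}-c|\le B^2t^{-k}$.

Let $\Omega$ be the event that $|b_J|\le\Lambda$ and $|b_{J'}|\le\Lambda$. Lemma 1 gives $\|b_J-1\|_m\le B/t$, and likewise for $J'$. By Markov's inequality, $\mathbb P(\Omega^c)\le2t^{-k}$.

On $\Omega$, put $\bar a_J=\min(a_J,\Lambda)$ and $\bar a_{J'}=\min(a_{J'},\Lambda)$. Then $a_Ja_{J'}\ge\bar a_J\bar a_{J'}$ and $|\bar a_J-b_J|\le|a_J-b_J|$, and likewise for $J'$. Thus
$$
(b_Jb_{J'}-a_Ja_{J'})_+\le|b_Jb_{J'}-\bar a_J\bar a_{J'}|\le\Lambda\big(|a_J-b_J|+|a_{J'}-b_{J'}|\big).
$$
Off $\Omega$, nonnegativity of $a_Ja_{J'}$ bounds the same positive part by $|b_Jb_{J'}|$. By Hölder's inequality,
$$
\mathbb E\big[|b_Jb_{J'}|\,\mathbf 1_{\Omega^c}\big]\le\|b_J\|_4\|b_{J'}\|_4\,\mathbb P(\Omega^c)^{1/2}\le\sqrt2\,B^2t^{-k/2}.
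$$
Substituting into (8) yields
$$
e_I\le2\Lambda(e_J+e_{J'})+5B^2t^{-k/2}.
$$
Iterate over the $h$ levels and use $\sum_{j<h}(4\Lambda)^j\le(4\Lambda)^h/3$. ∎

*Proof of Proposition 1.* The list $\pi_{[n]}$ contains the final state, and $a_{[n]}$ is its likelihood ratio under $P_s^n$ against $P_0^n$. Since $\|b_{[n]}\|_2\le B$,
$$
\mathbb E_sP_s^n(E_s)=\mathbb E[a_{[n]}\mathbf 1_{E_s}]\le\mathbb E|a_{[n]}-b_{[n]}|+B\big(\mathbb E_sP_0^n(E_s)\big)^{1/2}.
$$
It suffices to choose parameters for which (7) is at most $1/10$ and $B\le2^{\ell/8}$. We may use any $\ell\le\log(1/\lambda)$, because (2) remains true when $\lambda$ is increased.

*Case (a).* Fix $t\in(1,2]$, depending only on $\beta_0$, with $t\beta_0<1$. Take
$$
\ell=C(h^3+\beta\sqrt S\,h^2),\qquad m=8h,\qquad k=\lfloor\ell/(320h^2)\rfloor .
$$
Then $\ell\ge40mkh$, so the lemmas apply. For large $C$ we also have $k\ge\ell/(640h^2)\ge C/640$.

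If $S\le\ell$, then $r+1\le17$. Otherwise $r+1\le18S/\ell$. Using the first entry of the minimum in the former case and the second in the latter, we get $\log B=O(1+\beta^2hS/\ell)$. Here and below, implied constants depend only on $\beta_0$. Since $h\le\ell/(Ch^2)$ and $\beta^2S\le\ell^2/(C^2h^4)$,
$$
h\log B=O\big(\ell/(Ch^2)\big)=O(k/C).
$$
Moreover $4\Lambda\le8Bt^{k/m}$. So (7) is at most
$$
2B^2(8B)^h\,t^{-3k/8}\le2^{O(k/C)}\,t^{-3k/8}.
$$
Both requirements hold for large $C$.

*Case (b).* We may assume $\delta\le1$. If $n$ is bounded by a constant depending on $\delta$, case (a) applies after enlarging $C$, because $\beta\sqrt S\le1$. So let $n$ be large. After padding, $\beta^2S\le2n^{-\delta}$.

Let $k=m$ be the least even integer that is at least $48/\delta$, and take $t=n^{\delta/4}$ and $\ell=40k^2h$. Then $u^2S\le2n^{-\delta/2}$ and $r+1\le3S$. Hence, for large $n$, we have $u<1/2$, $B\le4\le 2^{\ell/8}$ and $\Lambda\le5$. The bound (7) is at most $32\cdot20^hn^{-6}\le32/n\le1/10$. ∎

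We can now answer the question of Section 1. Fix $K$, and let $(\mathcal P_d)$ be a sequence of learning problems indexed by the dimension.

**Corollary 1.** *The following are equivalent.*

1. *$\mathrm{SQ}(\mathcal P_d,\varepsilon)\le\mathrm{poly}(d/\varepsilon)$.*
2. *For every $\alpha<\frac{K-1}{K}$, the problem is $\varepsilon$-learnable in one epoch from $\mathrm{poly}(d/(\varepsilon\gamma))$ examples with $\mathrm{poly}(d/\varepsilon)+O(\log(1/\gamma))$ bits of state.*
3. *For some $\delta\in(0,2)$ and every $\alpha<\frac{K-1}{K}$, the problem is $\varepsilon$-learnable from $\mathrm{poly}(d/(\varepsilon\gamma))$ examples with budget $\mathrm{poly}(d/\varepsilon)\,\gamma^{-2+\delta}$.*

*Proof.* The implication (1)⇒(2) is Kearns's simulation [3]. By equation (1),
$$
\mathbb Ef(X,Z)=\gamma\,\mathbb Ef(X,Y)+\frac{1-\gamma}{K}\sum_y\mathbb Ef(X,y),
$$
and the last term is known. To answer one of $Q$ queries, round $f$ to multiples of $\gamma/(4Q)$ and sum it over $O(Q^2\gamma^{-2}\log 2Q)$ fresh examples. This needs a counter of $O(\log(2Q/\gamma))$ bits. Store the resulting answer, clipped to $[-1,1]$, to precision $1/(4Q)$. By Hoeffding's inequality, all answers are within $1/Q$ with probability at least $1/2$.

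The implication (2)⇒(3) is immediate.

For (3)⇒(1), put $v=4Kd/\varepsilon$. Choose $a\ge1$ such that $n\le(v/\gamma)^a$ and $4K^2S\le v^a\gamma^{-2+\delta}$ at every noise level. Use the single level $\gamma=v^{-2a/\delta}$. Then $\gamma\le1/v$, so $\beta\le1/2$ and $n\le\gamma^{-2a}$. Also
$$
\beta^2S\le v^a\gamma^\delta=\gamma^{\delta/2}\le n^{-\delta/(4a)} .
$$
Theorem 1(b) now bounds $\mathrm{SQ}(\mathcal P_d,2\varepsilon)$ by a polynomial in $v$. ∎

**Corollary 2.** *Fix $\varepsilon\in(0,1)$ and $\delta>0$, and suppose that $\mathrm{SQ}(\mathcal P_d,2\varepsilon)$ eventually exceeds every polynomial in $d$. Consider DNNs trained as in Definition 1, with $n$ and $S$ polynomial in $d$ and with any mitigation. For all large $d$, they fail to $\varepsilon$-learn $\mathcal P_d$ whenever*
$$
\frac{K-1}{K}\Big(1-\frac{1}{d^{\delta}\sqrt S}\Big)\le\alpha<\frac{K-1}{K}.
$$

*Proof.* A procedure can add symmetric noise to its labels using its seed. It is therefore enough to treat $\gamma=d^{-\delta}S^{-1/2}$. For large $d$ we then have $\beta\le1/2$ and $\beta^2S=4K^2d^{-2\delta}\le n^{-\delta'}$, for a constant $\delta'>0$. Success would contradict Theorem 1(b). ∎

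**Remark 3.** Corollary 2 applies to problems that are easy at moderate noise. Parities on the first $\log d\,\log\log d$ coordinates have superpolynomial SQ complexity. At each constant noise level they are learnable in polynomial time [5], and hence by SGD on a suitably designed polynomial-size network [7].

## 3 Tightness

Parities show that the dependence on the budget cannot be substantially improved. Let $K=2$, identify the labels with $\pm1$, and let $\mu$ be uniform on $\{0,1\}^d$. The targets are $\chi_s(x)=(-1)^{s\cdot x}$ for $s\in\{0,1\}^d$, and $\gamma=1-2\alpha$. For this problem our lower bound also covers every constant noise level.

**Theorem 2.** *For every $\gamma_0<1$ there is $c>0$ such that the following holds for $0<\gamma\le\gamma_0$. A procedure that $\frac14$-learns parities from $n\le2^{cd^{1/3}}$ examples, with $M$ bits of state and $R$ epochs, satisfies*
$$
RM\ \ge\ \frac{c\,d^2}{\gamma^2\log^4n}.
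$$
*Conversely, for every $M$ with $d+1\le M\le d^2/\gamma^2$, some procedure learns parities exactly, with probability at least $1/2$, using $n=O(d/\gamma^2)$ and $RM=O(d^2/\gamma^2)$.*

*Proof.* Let $P_0$ be uniform on $\{0,1\}^d\times\{\pm1\}$, and let $\phi_s(x,z)=\gamma z\chi_s(x)$. Orthogonality gives (2) with $\lambda=2^{-d}$. Let $E_s$ be the event that the output has error at most $1/4$ for $\chi_s$. By Parseval's identity, a classifier achieves this for at most four parities. Hence $\mathbb E_sP_0^n(E_s)\le4\cdot2^{-d}$.

Suppose that $d\ge C(h^3+\gamma\sqrt S\,h^2)$, where we may take $C\ge7$. Proposition 1(a), with $\beta=\gamma$, would give $\frac12\le\frac1{10}+2\cdot2^{-3d/8}$, which is false. Therefore $d<C(h^3+\gamma\sqrt S\,h^2)$. For small $c$ we have $Ch^3\le d/2$, and the lower bound follows.

For the converse, take $n=O(d/\gamma^2)$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ the target is the only parity whose empirical correlation with the labels exceeds $\gamma/2$. In each epoch, the state carries $\lfloor M/(d+1)\rfloor$ further examples to the note of the last example. After $\lceil n/\lfloor M/(d+1)\rfloor\rceil$ epochs, that note holds the whole sample. The last update writes the best parity into the state. ∎

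Parities have SQ complexity $2^{\Omega(d)}$ [3], [19]. Thus Corollary 1 fails for $\delta=0$, and the term $\beta\sqrt S$ in Theorem 1(a) is optimal up to the factor $\log^2n$.

## 4 Discussion

On a problem with polynomial SQ complexity, the threshold $\frac{K-1}{K}$ can be approached with a state that barely grows. On any other problem, polynomially many examples suffice only if the budget grows essentially like $\gamma^{-2}$, which is also the cost of storing a sufficient sample. Mitigation does not change this exponent.

The results have three limits.

* **Running time.** Our equivalence concerns query complexity, and it does not decide Kearns's question for unrestricted polynomial-time learners. Extending it to all such learners would show that noisy parity is computationally hard, and hence that $\mathrm P\ne\mathrm{NP}$.
* **Sample size.** Theorem 2 loses a factor $\log^4n$ and stops at $n=2^{cd^{1/3}}$. The conjecture of [14] in its exact form, with $2^{\Omega(d)}$ examples, does not follow.
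* **Order of the data.** The proof needs the same order in every epoch, so that each block has a short interface with the rest of the computation.

We conjecture that the dichotomy survives reshuffling between epochs.

## References

[1] C. E. Priebe, N. Huang, S. Villar, C. Mu and L. Chen, "Deep learning is provably robust to symmetric label noise," arXiv:2210.15083, 2022.

[2] G. Lugosi, "Learning with an unreliable teacher," *Pattern Recognition*, 1992.

[3] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[4] D. Angluin and P. Laird, "Learning from noisy examples," *Machine Learning*, 1988.

[5] A. Blum, A. Kalai and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, 2003.

[6] V. Feldman, "A general characterization of the statistical query complexity," *COLT*, 2017.

[7] E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro, "On the power of differentiable learning versus PAC and SQ learning," *NeurIPS*, 2021.

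[8] D. Barzilai and O. Shamir, "Limitations of SGD for multi-index models beyond statistical queries," arXiv:2602.05704, 2026.

[9] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NeurIPS*, 2014.

[10] J. Steinhardt, G. Valiant and S. Wager, "Memory, communication, and statistical queries," *COLT*, 2016.

[11] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," *FOCS*, 2016.

[12] S. Garg, R. Raz and A. Tal, "Extractor-based time-space lower bounds for learning," *STOC*, 2018.

[13] A. Gonen, S. Lovett and M. Moshkovitz, "Towards a combinatorial characterization of bounded-memory learning," *NeurIPS*, 2020.

[14] S. Garg, P. K. Kothari, P. Liu and R. Raz, "Memory-sample lower bounds for learning parity with noise," *RANDOM*, 2021.

[15] S. Garg, R. Raz and A. Tal, "Time-space lower bounds for two-pass learning," *CCC*, 2019.

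[16] X. Lyu, A. Tal, H. Wu and J. Yang, "Tight time-space lower bounds for constant-pass learning," *FOCS*, 2023.

[17] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," *COLT*, 2018.

[18] G. Brown, M. Bun and A. Smith, "Strong memory lower bounds for learning natural models," *COLT*, 2022.

[19] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *STOC*, 1994.

[20] B. Szörényi, "Characterizing statistical query learning: Simplified notions and proofs," *ALT*, 2009.

[21] V. Feldman, "A complete characterization of statistical query learning with applications to evolvability," *J. Comput. Syst. Sci.*, 2012.

[22] E. Haramaty, C. H. Lee and E. Viola, "Bounded independence plus noise fools products," *SIAM J. Comput.*, 2018.

[23] M. A. Forbes and Z. Kelley, "Pseudorandom generators for read-once branching programs, in any order," *FOCS*, 2018.

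[24] M. Brennan, G. Bresler, S. B. Hopkins, J. Li and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," *COLT*, 2021.

[25] S. Liu, J. Niles-Weed, N. Razavian and C. Fernandez-Granda, "Early-learning regularization prevents memorization of noisy labels," *NeurIPS*, 2020.

[26] P. Frankl, "An extremal problem for two families of sets," *European J. Combin.*, 1982.

[27] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

## Appendix A: Proof of Lemma 1

We use two counting facts. Call a sequence of sets *fresh* if each set contains an element that lies in none of the earlier ones. The first fact is a form of the skew Bollobás inequality [26].

**Fact A.** *A family of $D$-element sets with no fresh sequence of length $r+1$ has at most $\binom{r+D}{D}$ members.*

*Proof.* The claim is clear if $D=0$, if $r=0$, or if the family is empty. Otherwise pick an element $i$ of some member. The members avoiding $i$ have no fresh sequence of length $r$, since a member containing $i$ could be appended to one. The members containing $i$, with $i$ deleted, have no fresh sequence of length $r+1$. Induction gives the bound $\binom{r-1+D}{D}+\binom{r+D-1}{D-1}=\binom{r+D}{D}$. ∎

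**Fact B.** *Let $\mathcal H$ be a finite family of $D$-element sets, and let $m\ge2$ be even. The number of tuples in $\mathcal H^m$ in which no element occurs exactly once is at most $(4m)^{mD/2}|\mathcal H|^{m/2}$.*

*Proof.* Let the $\xi_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^j\ge1$ for all $j\ge2$. So the number of tuples is at most $\mathbb E\big(\sum_{A\in\mathcal H}\prod_{i\in A}\xi_i\big)^m$.

Independently for each $i$, couple $\xi_i$ with a uniform sign $\sigma_i$ such that $\mathbb E[2\sigma_i\mid\xi_i]=\xi_i$. By Jensen's inequality, the moment does not decrease when each $\xi_i$ is replaced by $2\sigma_i$. Finally, apply Bonami's inequality [27, Ch. 9]: a multilinear polynomial $F$ of degree $D$ in independent uniform signs satisfies $\|F\|_m\le(m-1)^{D/2}\|F\|_2$. ∎

Fix a block $I$ and a degree $1\le D\le k$. The sets $A,A'$ below range over the $D$-element subsets of $I$, of which there are at most $n^D$.

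**Visible sets.** For each value $\pi$ of $\pi_I$ with positive probability, and each $F:[N]\to[-1,1]$, define
$$
v_\pi(F)=\mathbb E_{w'}\sum_{A'}\big|\mathbb E_s\,F(s)\,\phi_{A'}(s,w')\big|,
$$
where $w'$ has the law of the sample conditioned on $\pi_I=\pi$. Say that $A$ is *$\pi$-visible* in the sample $w$ if $v_\pi(\phi_A(\cdot,w))>\lambda^{1/4}$. For fixed $\pi$, this event depends only on $w_A$.

Fix $\pi$, $A$ and $i\in A$, and let $w$ have its unconditioned law. Condition on all coordinates of $w$ except $w_i$. For fixed $w'$, each term of $v_\pi(\phi_A(\cdot,w))$ has the form $|\mathbb E_sG(s)\phi_s(w_i)|$ with $|G|\le1$. By (2), its mean is at most $\sqrt\lambda$. Markov's inequality gives
$$
\mathbb P\big(A\text{ is }\pi\text{-visible}\ \big|\ (w_j)_{j\ne i}\big)\le n^D\lambda^{1/4}. \tag{9}
$$

Consider a fixed fresh sequence $A_1,\dots,A_{r+1}$. Apply (9) to a new element of the last set, on which the earlier events do not depend, and continue backwards. The probability that all these sets are $\pi$-visible is at most $(n^D\lambda^{1/4})^{r+1}$.

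Take a union bound over sequences and over $\pi$. Since $n^{2D}\le\lambda^{-1/8}$ and $r\ge16S/\ell$, the probability that some $\pi$ admits a fresh sequence of $r+1$ visible sets is at most
$$
2^{2S}\big(n^{2D}\lambda^{1/4}\big)^{r+1}\le2^{2S}\lambda^{(r+1)/8}\le\lambda^{1/8}.
$$
Let $\mathcal H(w)$ be the family of sets that are $\pi_I(w)$-visible in $w$. By Fact A,
$$
\mathbb P\Big(|\mathcal H(w)|>\tbinom{r+D}{D}\Big)\le\lambda^{1/8}. \tag{10}
$$
We split $a_I^{(D)}=\mathbb E[V\mid\pi_I]+W$, where
$$
V=\sum_{A\in\mathcal H(w)}\phi_A,\qquad W=\mathbb E\Big[\sum_{A\notin\mathcal H(w)}\phi_A\ \Big|\ \pi_I\Big].
$$

**The invisible part.** Given $\pi_I=\pi$, expand $W^2$ using two independent conditioned samples $w,w'$. This gives
$$
\mathbb E_sW^2\le\mathbb E\Big[\sum_{A\notin\mathcal H(w)}v_\pi(\phi_A(\cdot,w))\ \Big|\ \pi_I=\pi\Big]\le n^D\lambda^{1/4}.
$$
Since $|W|\le n^D$, we obtain $\|W\|_m^m\le n^{mk}\lambda^{1/4}$.

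**The visible part.** Put
$$
\kappa_D=\min\Big\{\tbinom{r+D}{D},\ (4m)^{D/2}\tbinom{r+D}{D}^{1/2}\Big\}.
$$
The exceptional event in (10) contributes at most $n^{mk}\lambda^{1/8}$ to $\mathbb EV^m$. Off that event, expand $\mathbb E_sV^m$ over tuples in $\mathcal H(w)^m$. There are two kinds.

* Tuples in which no index occurs exactly once number at most $\kappa_D^m$, by Fact B and the trivial bound $|\mathcal H(w)|^m$. Each contributes at most $\beta^{mD}$.
* For a fixed tuple in which some index $i$ occurs exactly once, integrate over $w_i$ first. By (2), $\mathbb E_w|\mathbb E_s\phi_{A_1}\cdots\phi_{A_m}|\le\sqrt\lambda$. Summing over all such tuples of subsets of $I$, visible or not, gives at most $n^{mk}\sqrt\lambda$.

Hence $\|V\|_m^m\le(\beta^D\kappa_D)^m+2n^{mk}\lambda^{1/8}$.

**Summing over degrees.** Conditional expectation contracts $L^m$, and $\lambda\le n^{-40mk}$. Therefore
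$$
\|a_I^{(D)}\|_m\le\beta^D\kappa_D+3n^k\lambda^{1/(8m)}\le\beta^D\kappa_D+3n^{-4k}.
$$
With $\kappa_0=1$ and $t\le n$, it follows that
$$
\sum_{D=0}^kt^D\|a_I^{(D)}\|_m\le\sum_{D\ge0}u^D\kappa_D+3kn^{-3k}\le\sum_{D\ge0}u^D\kappa_D+1 .
$$
The first entry in the definition of $\kappa_D$ gives
$$
\sum_{D\ge0}u^D\kappa_D\le(1-u)^{-(r+1)}\le\exp\Big(\frac{(r+1)u}{1-u}\Big).
$$
If $8mu^2<u$, then $8mu^2<1/2$, and the second entry together with Cauchy–Schwarz gives
$$
\sum_{D\ge0}u^D\kappa_D\le\Big(\sum_{D\ge0}2^{-D}\Big)^{1/2}\Big(\sum_{D\ge0}(8mu^2)^D\tbinom{r+D}{D}\Big)^{1/2}=\frac{\sqrt2}{(1-8mu^2)^{(r+1)/2}}\le\sqrt2\,e^{8mu^2(r+1)} .
$$
In either case $\sum_{D=0}^kt^D\|a_I^{(D)}\|_m\le B$. ∎
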